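# Statistical Learning from Biased Training Samples: The Exact Effective Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** When training data come from several sources, each biased by a known function, the risk can be estimated by reweighting the observations with Vardi's estimator. Clémençon and Laforgue proved that this estimate deviates uniformly from the true risk by $O(1/\sqrt n)$ over classes with polynomial covering numbers, with constants that are doubly exponential in the number of sources. We determine how many unbiased observations $n$ biased ones are worth. The answer is $\gamma n$, where $\gamma$ is the best constant in a Poincaré inequality relating the sources to the test distribution. For every bounded class of losses, the uniform deviation of the debiased risk is dominated, in increasing convex order, by that of an i.i.d. test sample of size $\gamma n$. This holds up to a factor arbitrarily close to one, a remainder of order $1/n$ and an event of exponentially small probability. Talagrand's inequality, fast learning rates and the Dvoretzky–Kiefer–Wolfowitz inequality carry over as a consequence. We also show that nearly $\gamma n$ of the observations can be selected so as to be i.i.d. from the test distribution, up to an exponentially small error in total variation. For nonatomic test distributions, no procedure improves on the constant $\gamma$ in either statement.

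## 1. Introduction

In Empirical Risk Minimization (ERM), a decision rule $\theta$ with small risk $L(\theta)=\mathbb E_P[\psi(Z,\theta)]$ is sought by minimizing an average of the loss over training examples. When the examples are independent draws from the test distribution $P$, the fluctuations of this average are very well understood, see [3, 16]. In many applications, however, the data are gathered from $K$ sources, each of which covers only part of the population or favors some individuals. In the biased sampling models of Vardi [17], the $k$-th source has a density with respect to $P$ that is known up to a normalizing constant. Vardi's estimator of $P$ reweights the pooled sample after solving a system of $K$ equations. Its asymptotic normality and efficiency are established in [8].

Clémençon and Laforgue [4] used these weights to form a debiased risk $\widetilde L_n$. Their main theorem states that, for $n$ large enough and all $t>0$,
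$$
\mathbb P\Big\{\sup_\theta|\widetilde L_n(\theta)-L(\theta)|>\frac a{\sqrt n}+t\Big\}\le Me^{-cn}+M'e^{-c'nt^2}+(\sqrt n\,t)^{r_\Theta}M''e^{-c''nt^2}. \tag{1.1}
$$
The losses must have polynomial covering numbers, of exponent $r_\Theta$. The biasing functions must be bounded above, and bounded below on their supports. An eigenvalue condition must also hold over a large box. The value of $1/c'$ produced by the proof is doubly exponential in $K$.

This analysis was extended to approximately known biasing functions in [5]. For finite domains, the sample complexity of learning $P$ in total variation from conditional samples is studied in [10]. The sharpest finite-sample result we know for Vardi's system is due to Micaletto [14, Theorem 13]. It is a Bernstein inequality for the log-ratios of the normalizing constants, expressed through effective resistances in an overlap graph. None of these works compares the debiased risk, as a process indexed by $\theta$, with the empirical risk of an unbiased sample.

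The present article provides such a comparison, with the optimal constant. Let $\gamma$ be the smallest ratio between the average within-source variance of a function and its variance under $P$. We prove that the estimator of [4], with no modification, performs essentially at least as well as the empirical distribution of $\gamma n$ unbiased observations. No complexity assumption is made, and the biasing functions need not be bounded above or below. The required sample size and the remainder do not depend on the class, and they are polynomial in $K$. This contains (1.1), and it also yields variance-dependent bounds and rates faster than $1/\sqrt n$. We then show that nearly $\gamma n$ unbiased observations can actually be extracted from the data, so that the comparison extends to any learning algorithm.

Several ideas behind these results are classical. Selection models were compared with unbiased sampling through Fisher information in [2], and comparing experiments by approximate simulation is Le Cam's notion of deficiency [11]. Convex domination through a conditional expectation is Hoeffding's argument for sampling without replacement [9]. Resampling and rejection schemes that mimic a target sample are analyzed in [15] for a single source, and exact sampling from pairwise comparisons is studied in [7]. The main new ingredient here is a rejection scheme whose acceptance probabilities are averaged over *complex* values of the normalizing constants. A saddle point argument, in the tradition of [6], shows that this average is essentially a probability distribution as long as the acceptance rate is below $\gamma$.

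Section 2 recalls the model and introduces $\gamma$. The results are stated in Section 3, and Section 4 concludes. The longer proofs are given in the Appendix.

## 2. Background and Preliminaries

We write $Pf=\int f\,dP$ and $\|Q\|_{\mathcal F}=\sup_{f\in\mathcal F}|Qf|$. Classes of functions are countable, to avoid measurability issues. For real or complex vectors, $u\cdot v=\sum_ku_kv_k$. For real vectors, $\operatorname{osc}(u)=\max_ku_k-\min_ku_k$. The empirical distribution of $m$ independent draws from $P$ is denoted by $P_m^\circ$.

### 2.1. Biased Sampling Models - The Debiased Risk

Let $P$ be an unknown distribution on a measurable space $\mathcal Z$, and let $K\ge2$. We observe $K$ independent samples. The $k$-th one consists of $n_k$ independent draws from
$$
dP_k=\frac{\omega_k}{\Omega_k}\,dP,\qquad \Omega_k=P\omega_k\in(0,\infty),
$$
where $\omega_k\ge0$ is known and $\Omega_k$ is not. Set $n=\sum_kn_k$ and
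$$
\lambda_k=\frac{n_k}n,\qquad w_k=\frac{\lambda_k\omega_k}{\Omega_k},\qquad D=\sum_kw_k,\qquad r_k=\frac{w_k}D .
$$
Thus $D$ is the density of $\bar P=\sum_k\lambda_kP_k$ with respect to $P$, and $r(z)$ is a probability vector.

Let $(Z_1,\dots,Z_n)$ be the pooled sample, listed in uniformly random order. We denote its density with respect to $P^{\otimes n}$ by $\mu$, and its empirical distribution by $\widehat P$. Vardi's estimates $\widehat\Omega_k>0$ solve
$$
\int\frac{\widehat w_k}{\widehat D}\,d\widehat P=\lambda_k\quad(k\le K),\qquad\int\frac{d\widehat P}{\widehat D}=1, \tag{2.1}
$$
where $\widehat w_k=\lambda_k\omega_k/\widehat\Omega_k$ and $\widehat D=\sum_k\widehat w_k$. The debiased distribution and the debiased risk of [4] are
$$
\widetilde P_n=\sum_{j=1}^n\pi_j\delta_{Z_j},\qquad\pi_j=\frac1{n\widehat D(Z_j)},\qquad\widetilde L_n(\theta)=\widetilde P_n\psi(\cdot,\theta).
$$

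### 2.2. The Cost of Selection Bias - A Poincaré Inequality

The first assumption introduces the constant that governs our bounds.

**Assumption 1.** There exists $\gamma>0$ such that $D\ge\gamma$ holds $P$-almost everywhere and, for every bounded measurable $g$,
$$
\sum_{k=1}^K\lambda_k\operatorname{Var}_{P_k}(g)\ge\gamma\operatorname{Var}_P(g). \tag{2.2}
$$

The largest such $\gamma$ is denoted by $\gamma^*(P)$. It is at most $1$, and it equals $1$ when there is no bias. If $P$ is nonatomic, the condition $D\ge\gamma$ follows from (2.2) applied to indicators of sets of small probability.

The second assumption only affects lower order terms. It involves the quadratic form
$$
H(u)=\int\sum_kr_k(u_k-r\cdot u)^2\,d\bar P=\sum_{k<l}(u_k-u_l)^2\int r_kr_l\,d\bar P. \tag{2.3}
$$

**Assumption 2.** There exists $h\in(0,\gamma]$ such that $H(u)\ge h\operatorname{osc}(u)^2$ for all $u\in\mathbb R^K$.

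Such an $h$ exists if and only if the graph linking $k$ and $l$ when $P\{\omega_k\omega_l>0\}>0$ is connected. This is the identifiability condition of [8]. The best constant in the inequality is the inverse of the maximal effective resistance used in [14]. Taking for $u$ a coordinate vector shows that $h\le\min_k\lambda_k$.

The two assumptions are linked by the identity
$$
\mathcal E(g,u):=\sum_k\int(g-u_k)^2w_k\,dP=H(u)+\int(g-r\cdot u)^2\,d\bar P. \tag{2.4}
$$
The minimum of $\mathcal E$ over $u$ is the left-hand side of (2.2), and its minimum over $g$ is $H(u)$. The next result, proved in Appendix A.1, shows that our assumptions are weaker than those of [4].

**Proposition 1.** *(i) If $D\ge d_0>0$ and $H\ge h_0\operatorname{osc}^2$ with $h_0>0$, then Assumption 1 holds with $1/\gamma=1/d_0+1/(4h_0)$.*

*(ii) Suppose, as in [4], that $\sum_k\omega_k>0$ almost everywhere, that $\lambda_k\ge\underline\lambda$, and that $\varepsilon\mathbb I\{\omega_k>0\}\le\omega_k\le1$. Suppose also that the graph linking $k$ and $l$ when $P\{\omega_k\omega_l>0\}\ge\kappa$ is connected. Then Assumptions 1 and 2 hold with $\gamma=\underline\lambda\varepsilon\kappa/K$ and $h=\gamma/4$.*

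**Example 1** (Two overlapping strata). Partition $\mathcal Z$ into cells $\mathcal Z_0,\mathcal Z_1,\mathcal Z_2$ of probabilities $\kappa,(1-\kappa)/2,(1-\kappa)/2$, with $0<\kappa<1$. For $k=1,2$, let $\omega_k$ be the indicator of $\mathcal Z_0\cup\mathcal Z_k$, and let $\lambda_k=1/2$. Then $\min D=1/(1+\kappa)$, so (2.2) holds with this constant for functions centered within each cell.

If $g$ equals $0,a,b$ on the three cells, the left-hand side of (2.2) is $\kappa(1-\kappa)(a^2+b^2)/(1+\kappa)^2$. Moreover, $\operatorname{Var}_P(g)\le(1-\kappa)(a^2+b^2)/2$, with equality when $a=-b$. Decomposing variances along the partition and using (2.3), we find
$$
\gamma^*(P)=\frac{2\kappa}{(1+\kappa)^2},\qquad h=\frac{\kappa}{2(1+\kappa)}.
$$

## 3. Debiased Empirical Risk Minimization versus Unbiased Sampling

Throughout this section, $\eta\in(0,1/2]$ is an arbitrary tolerance and
$$
\Lambda=(K/\eta)^{C},
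$$
where $C$ is a sufficiently large universal constant. The only condition on the sample size is the following.

**Assumption 3.** We have $nh\ge\Lambda\log n$.

Section 3.1 interprets the debiasing weights as inclusion probabilities. Section 3.2 derives the main theorem and its consequences for ERM. Section 3.3 treats arbitrary algorithms and optimality.

### 3.1. Debiasing Weights as Inclusion Probabilities

The next proposition says that the pooled sample contains a hidden subset $S$ of independent draws from $P$. Given the data, the probability that $j$ belongs to $S$ is nearly proportional to $\pi_j$.

**Proposition 2.** *Suppose that Assumptions 1, 2 and 3 hold. There are functions $\nu_S\ge0$ on $\mathcal Z^n$, indexed by the sets $S\subset\{1,\dots,n\}$ with $|S|\le\gamma n$, with the following properties.*

*(i) The function $\nu_S$ does not depend on the coordinates in $S$, and $\sum_S\int\nu_S\,dP^{\otimes n}\le1$.*

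*(ii) On an event $E$ of probability at least $1-e^{-nh/\Lambda}$, System (2.1) has a unique solution. On this event, at the point $(Z_1,\dots,Z_n)$, we have $\sum_S\nu_S\le\mu$ and*
$$
\sum_{j=1}^n\Big|\pi_j-\frac1T\sum_{S\ni j}\frac{\nu_S}\mu\Big|\le\frac\Lambda{nh}
$$
*for some random $T\ge\lceil\gamma n\rceil/(1+\eta)$.*

The proof occupies Appendices A.2 and A.3, and its principle is as follows. If the $Z_j$ were i.i.d. from $\bar P$, keeping each of them with probability $s/D(Z_j)$ would produce an i.i.d. sample from $P$. Since the sizes $n_k$ are fixed, $\mu$ is not a product. It is, however, a Fourier integral of complex product densities. We apply rejection sampling formally under this integral. Inequality (2.2) supplies the curvature that makes the result essentially nonnegative for $s<\gamma$, and the saddle point of the Fourier integral is Vardi's solution.

### 3.2. Generalization Bounds for the Debiased Risk

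We can now state the main result.

**Theorem 1.** *Suppose that Assumptions 1, 2 and 3 hold, and let $m=\lceil\gamma n\rceil$. There is an event $E$ of probability at least $1-e^{-nh/\Lambda}$ with the following property. For every class $\mathcal F$ of measurable functions with values in $[0,1]$, there is a random variable $W\ge0$ such that*
$$
\|\widetilde P_n-P\|_{\mathcal F}\le(1+\eta)W+\frac\Lambda{nh}\qquad\text{on }E, \tag{3.1}
$$
*and, for every nondecreasing convex function $\Phi$ on $\mathbb R_+$,*
$$
\mathbb E\,\Phi(W)\le\mathbb E\,\Phi\big(\|P^\circ_m-P\|_{\mathcal F}\big). \tag{3.2}
$$

*Proof.* With the notation of Proposition 2, set
$$
X_S=\Big\|\frac1m\sum_{j\in S}(\delta_{Z_j}-P)\Big\|_{\mathcal F},\qquad W=\mathbb I_E\sum_S\frac{\nu_S}\mu X_S .
$$
We have $\widetilde P_nf-Pf=\sum_j\pi_j(f(Z_j)-Pf)$ and $|f-Pf|\le1$. Property (ii) therefore gives $\|\widetilde P_n-P\|_{\mathcal F}\le(m/T)W+\Lambda/(nh)$ on $E$, which implies (3.1).

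For (3.2), we may assume that $\Phi(0)=0$. On $E$, the weights $\nu_S/\mu$ sum to at most one, so convexity yields
$$
\mathbb E\,\Phi(W)\le\sum_S\int\nu_S\,\Phi(X_S)\,dP^{\otimes n}=\sum_S\int\nu_S\,dP^{\otimes n}\int\Phi(X_S)\,dP^{\otimes n}.
$$
The equality holds because $\nu_S$ and $X_S$ depend on disjoint sets of coordinates. By Jensen's inequality, adding $m-|S|$ independent centered terms to the sum in $X_S$ can only increase the last integral. That integral is thus at most $\mathbb E\,\Phi(\|P_m^\circ-P\|_{\mathcal F})$, and property (i) concludes the proof. ∎

The estimator does not use $\gamma$, $h$ or $\eta$, so Theorem 1 may always be applied with $\gamma=\gamma^*(P)$. Any upper bound on moments or exponential moments of the i.i.d. empirical process now transfers to the debiased risk. In the next two corollaries, the losses take values in $[0,1]$, and $\tilde\theta_n$ is a minimizer of $\widetilde L_n$.

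**Corollary 1.** *Under the assumptions of Theorem 1, let $\mathcal F=\{\psi(\cdot,\theta):\theta\in\Theta\}$. Set $R_m=\mathbb E\|P_m^\circ-P\|_{\mathcal F}$ and $v=\sup_{f\in\mathcal F}\operatorname{Var}_P(f)+2R_m$. For every $t>0$, with probability at least $1-e^{-t}-e^{-nh/\Lambda}$,*
$$
\sup_{\theta\in\Theta}|\widetilde L_n(\theta)-L(\theta)|\le(1+\eta)\left(R_m+\min\Big\{\sqrt{\frac t{2m}},\ \sqrt{\frac{2vt}m}+\frac t{3m}\Big\}\right)+\frac\Lambda{nh}.
$$
*On the same event, $L(\tilde\theta_n)-\inf_\Theta L$ is at most twice the right-hand side.*

*Proof.* Let $X=\|P_m^\circ-P\|_{\mathcal F}$ and $a\ge0$. The bounded differences inequality and Bousquet's form of Talagrand's inequality [3, Theorems 6.2 and 12.5] give
$$
\log\mathbb Ee^{a(X-R_m)}\le\frac{a^2}{8m},\qquad\log\mathbb Ee^{am(X-R_m)}\le mv(e^a-a-1).
$$
By (3.2), both bounds hold with $W$ in place of $X$. Chernoff's method and (3.1) give the result. ∎

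Suppose that the uniform $L_2$ covering numbers of $\mathcal F$ at scale $x$ are at most $(C_\Theta/x)^{r_\Theta}$. Dudley's bound then gives $R_m=O(\sqrt{r_\Theta/m})$, with a constant depending on $C_\Theta$ only. By Proposition 1, Corollary 1 therefore implies (1.1), without its third term and without the eigenvalue condition, with
$$
M=M'=1,\qquad c'=\frac{2\gamma^*(P)}{(1+\eta)^2}\ge\frac{2\underline\lambda\varepsilon\kappa}{(1+\eta)^2K}.
$$
The value of $c'$ obtained in [4] is smaller than $\exp\{-(2/(\underline\lambda\varepsilon\kappa))^{K-1}\}$.

Since Theorem 1 holds for every class, it can also be localized. This yields rates that (1.1) cannot provide.

**Corollary 2.** *Under the assumptions of Theorem 1, let $\theta^*$ minimize $L$, and set $g_\theta=\psi(\cdot,\theta)-\psi(\cdot,\theta^*)$. Suppose that $\operatorname{Var}_P(g_\theta)\le b(Pg_\theta)^\beta$ for all $\theta$, with $b\ge1$ and $\beta\in[0,1]$. Let $x\in[16\Lambda/(nh),1]$ be such that the class $\mathcal F_x=\{xg_\theta/(x+Pg_\theta):\theta\in\Theta\}$ satisfies $\mathbb E\|P_m^\circ-P\|_{\mathcal F_x}\le x/8$. Then, for a universal $c>0$,*
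$$
\mathbb P\{L(\tilde\theta_n)-L(\theta^*)>x\}\le e^{-cmx^{2-\beta}/b}+e^{-nh/\Lambda}.
$$

*Proof.* If the excess risk exceeds $x$, the element $f$ of $\mathcal F_x$ associated with $\tilde\theta_n$ satisfies $Pf>x/2$ and $\widetilde P_nf\le0$. All elements of $\mathcal F_x$ have variance at most $bx^\beta$. Apply Corollary 1 to the functions $(1+f)/2$, with $t=cmx^{2-\beta}/b$. It bounds $\|\widetilde P_n-P\|_{\mathcal F_x}$ by $5x/16+O(\sqrt c\,x)$, which is less than $x/2$ for small $c$. ∎

The condition on $\mathcal F_x$ is the usual fixed point condition for an unbiased sample of size $m$, see [13]. For polynomial covering numbers, it leads to the familiar rate $(r_\Theta\log m/m)^{1/(2-\beta)}$.

The next corollary makes explicit the Dvoretzky–Kiefer–Wolfowitz inequality of [4, Theorem 2].

**Corollary 3.** *Under the assumptions of Theorem 1 with $\mathcal Z=\mathbb R$, for every $t>0$,*
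$$
\mathbb P\Big\{\sup_{z}\big|(\widetilde P_n-P)((-\infty,z])\big|>(1+\eta)t+\frac\Lambda{nh}\Big\}\le2e^{1-2\gamma nt^2}+e^{-nh/\Lambda}.
$$

*Proof.* Let $y=2mt^2-1$. We may assume that $y\ge0$, since the bound is trivial otherwise. Take $\Phi(x)=(2mx^2-y)_+$. By (3.2) and Massart's inequality [12],
$$
\mathbb P\{W>t\}\le\mathbb E\,\Phi(W)\le\int_y^\infty2e^{-a}\,da=2e^{-y}.\qquad∎
$$

**Remark 1** (On the role of $nh$). For fixed $K$ and $\eta$, the exponent $nh$ has the right order, and Assumption 3 is necessary up to its logarithm. Indeed, in Example 1, no observation falls in $\mathcal Z_0$ with probability $(1-4h)^n$, and System (2.1) then has no unique solution. A similar observation is made in [14, Theorem 7].

**Remark 2** (On what is not claimed). The constant $\gamma$ is optimal for a comparison valid for all classes, as shown below. It need not be attained by each class. For a very rich class and a weak overlap, inserting [14, Theorem 13] into the decomposition of [4] may give a smaller bound on the same estimator. We have also not optimized the exponent in $\Lambda$, and the sample size required in [14] for the normalizing constants alone is linear in $K$.

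### 3.3. Extraction of an Unbiased Sample, and Optimality

The hidden subset of Proposition 2 is defined in terms of $P$. A subset of nearly the same size can be drawn without knowing $P$, as proved in Appendix A.4.

**Theorem 2.** *Let $m=\lfloor(1-\eta)\gamma n\rfloor$. There is a randomized rule, depending only on the $\omega_k$, the $n_k$ and $(\gamma,h,\eta)$, that selects $m$ distinct members $Y_1,\dots,Y_m$ of the pooled sample and has the following property. For every $P$ such that Assumptions 1, 2 and 3 hold,*
$$
d_{\mathrm{TV}}\big(\operatorname{Law}(Y_1,\dots,Y_m),\,P^{\otimes m}\big)\le e^{-nh/\Lambda}.
$$

Hence any high-probability guarantee for an algorithm run on $m$ unbiased examples remains available, with its failure probability increased by at most $e^{-nh/\Lambda}$. The loss may be unbounded, and the algorithm need not be based on ERM.

It remains to show that $\gamma^*(P)$ cannot be improved, even when the test distribution is known to lie in a one-dimensional family. The proof is in Appendix A.5.

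**Proposition 3.** *Let $P$ be nonatomic, keep the $\lambda_k$ fixed as $n\to\infty$, and let $\gamma'>\gamma^*(P)>0$. There is a function $f:\mathcal Z\to[0,1]$ such that $v=\operatorname{Var}_P(f)$ and $I=\sum_k\lambda_k\operatorname{Var}_{P_k}(f)$ satisfy $0<I<\gamma'v$. For the test distributions $dP^a=(1+a(f-Pf))\,dP$, with $|a|<1$, the following hold.*

*(i) Every sequence of estimators $T_n$ based on the biased samples satisfies*
$$
\sup_{b>0}\ \liminf_{n}\ \sup_{|a|\le b/\sqrt n}\mathbb E_{P^a}\min\big\{b,\ n(T_n-P^af)^2\big\}\ge\frac{v^2}I>\frac v{\gamma'}.
$$

*(ii) No sequence of randomized maps of the biased samples has an output whose law is within $o(1)$ of $(P^a)^{\otimes\lfloor\gamma'n\rfloor}$ in total variation for both $a=0$ and $a=1/\sqrt n$.*

Suppose that some estimator satisfied (3.1) and (3.2) with $m=\lceil\gamma'n\rceil$, uniformly for $a$ near $0$. Taking $\mathcal F=\{f\}$ and $\Phi(x)=x^2$ would bound the left-hand side in (i) by $(1+\eta)^2v/\gamma'$. This is impossible for small $\eta$. Assertion (ii) similarly rules out a larger constant in Theorem 2.

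**Remark 3** (The price of unknown normalizations). If the $\Omega_k$ are known and the data are i.i.d. from $\bar P$, rejection sampling retains a fraction $\operatorname{ess\,inf}D$ of them. In Example 1, this fraction is $1/(1+\kappa)$. The optimal fraction in the biased sampling model is smaller by exactly the factor $2\kappa/(1+\kappa)$.

## 4. Conclusion

We have shown that $n$ observations from a biased sampling model are worth $\gamma^*(P)\,n$ unbiased ones. The debiased risk of [4] achieves this for all bounded classes at once, and a suitable subsample achieves it for all algorithms. For nonatomic test distributions, no method does better. Two questions remain open. The first is the smallest power of $K$ for which Assumption 3 suffices. The second is whether the rule of Theorem 2, for which we make no computational claim, can be made efficient and independent of prior bounds on $\gamma$ and $h$.

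## Appendix A: Technical Proofs

### A.1. Proof of Proposition 1

(i) The function $r\cdot u$ takes values in an interval of length $\operatorname{osc}(u)$. For all $g$ and $u$, the Cauchy–Schwarz inequality and (2.4) give
$$
\operatorname{Var}_P(g)\le\Big(\|g-r\cdot u\|_{L_2(P)}+\frac{\operatorname{osc}(u)}2\Big)^2\le\Big(\frac1{d_0}+\frac1{4h_0}\Big)\mathcal E(g,u).
$$
Minimizing over $u$ proves (2.2), and $\gamma\le d_0\le D$.

(ii) Since $\Omega_k\le1$, we have $w_k\ge\underline\lambda\varepsilon$ on $\{\omega_k>0\}$. We may thus take $d_0=\underline\lambda\varepsilon$. Let $\mathcal E_k=\int(r\cdot u-u_k)^2w_k\,dP$, so that $\sum_k\mathcal E_k=H(u)$. If $k$ and $l$ are linked, integration over $\{\omega_k\omega_l>0\}$ gives
$$
\underline\lambda\varepsilon\kappa\,(u_k-u_l)^2\le2(\mathcal E_k+\mathcal E_l).
$$
Summing along a simple path and using Cauchy–Schwarz, we obtain $\operatorname{osc}(u)^2\le4(K-1)H(u)/(\underline\lambda\varepsilon\kappa)$. The claim follows from (i). ∎

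### A.2. Rejection Sampling under a Fourier Integral

**Conventions.** Set
$$
N=nh,\qquad d=K-1,\qquad B=(K/\eta)^{C_0},\qquad\rho=B^{-3},\qquad\tau=B^{-6},\qquad\delta=B^{-8}.
$$
The universal constant $C_0$ is large enough for $B$ to exceed each of the finitely many fixed polynomials in $K$ and $1/\eta$ met below. The notation $O(\cdot)$ hides universal constants only.

A quantity is *negligible* if its modulus is at most $\exp(-N/B^{C_1})$ for some universal $C_1$. The exponent in $\Lambda$ is chosen last. By Assumption 3, we may thus assume that $N/\log n$ exceeds any fixed power of $B$. In particular, a negligible quantity remains negligible after multiplication by $(Bn)^{O(K)}$.

We use Bernstein's inequality in the following form. If the $\xi_j$ are independent, $|\xi_j|\le B$ and $\sum_j\mathbb E\xi_j^2\le BN$, then
$$
\mathbb P\Big\{\Big|\sum_j(\xi_j-\mathbb E\xi_j)\Big|>tN\Big\}\le2e^{-Nt^2/(4B)},\qquad0<t\le1. \tag{A.1}
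$$

Let $\mathcal U=\{u\in\mathbb R^K:u_K=0\}$, identified with $\mathbb R^d$. Consider a number $s\in[\gamma/2,(1-\eta/8)\gamma]$, a probability vector $\alpha\in\mathbb R^K$, and a Euclidean norm $|\cdot|$ on $\mathcal U$. Write $p=s/D$, so that $1-p\ge\eta/8$. The triple $(s,\alpha,|\cdot|)$ is *admissible* if, for all $u\in\mathcal U$,
$$
H(u)\le h|u|^2\le4H(u),\qquad J(u):=\int\frac p{1-p}\big((r-\alpha)\cdot u\big)^2d\bar P\le\Big(1-\frac\eta8\Big)H(u). \tag{A.2}
$$
We extend $|\cdot|$ to a Hermitian norm on $\mathcal U+i\,\mathcal U$, and we measure derivatives in the associated operator norms. By Assumption 2, $|\zeta_k-\zeta_l|\le|\zeta|$ for all $k,l$.

The first lemma is the only place where (2.2) enters the construction.

**Lemma 1.** *Set*
$$
s_0=\Big(1-\frac\eta4\Big)\gamma,\quad p_0=\frac{s_0}D,\quad\vartheta=\frac{p_0}{1-p_0},\quad\alpha^0=\frac{\int\vartheta r\,d\bar P}{\int\vartheta\,d\bar P},\quad|u|_0^2=\frac{H(u)}h.
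$$
*The triple $(s_0,\alpha^0,|\cdot|_0)$ is admissible, and its form $J_0$ satisfies $J_0\le(1-\eta/4)H$.*

*Proof.* Fix $u$, and let $\sigma=\alpha^0\cdot u$. Consider the bounded function $g=(r\cdot u-p_0\sigma)/(1-p_0)$. Then
$$
g-\sigma=\frac{r\cdot u-\sigma}{1-p_0},\qquad g-r\cdot u=\vartheta\,(r\cdot u-\sigma).
$$
Since $s_0\,dP=p_0\,d\bar P$, the definition of $\alpha^0$ gives $Pg=\sigma$. Hence, by (2.4),
$$
\mathcal E(g,u)-s_0\operatorname{Var}_P(g)=H(u)+\int\frac{p_0^2-p_0}{(1-p_0)^2}(r\cdot u-\sigma)^2\,d\bar P=H(u)-J_0(u).
$$
By (2.2), the left-hand side is at least $(\eta/4)\mathcal E(g,u)\ge(\eta/4)H(u)$. ∎

Next comes a saddle point estimate. Call a function $\Psi$ *standard* if it has the following properties:

- it is holomorphic on $\{|\zeta|<1/B\}$, real on real vectors, and $\Psi(0)=0$;
- its second and third derivatives are bounded by $B$ on this ball;
- $\Psi''(0)[u,u]\ge|u|^2/B$ for all $u\in\mathcal U$.

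Let $\mathbb B=\{x\in\mathcal U:|x|\le\rho\}$, and let $\langle\cdot\rangle$ denote the average over $x\in\mathbb B$. For real $v$, define
$$
I_\Psi(v)=\big\langle e^{N\Psi(v+ix)}\big\rangle .
$$
This number is real, by the symmetry $x\mapsto-x$.

**Lemma 2.** *Let $\Psi$ be standard.*

*(a) If $|\Psi'(0)|\ge\tau/2$, then $I_\Psi(0)$ is negligible.*

*(b) If $|\Psi'(0)|\le\tau$, then $\Psi$ has a real critical point $u$ with $|u|\le2B|\Psi'(0)|$. For all real $v$ with $|v|\le\tau$, we have $I_\Psi(v)>0$, and $I_\Psi(v)/I_\Psi(0)-1$ is negligible. Moreover, if $\chi$ is holomorphic on $\{|\zeta|<1/B\}$ and $\chi,\chi',\chi''$ are bounded by $B$ there, then*
$$
\big\langle\chi(ix)e^{N\Psi(ix)}\big\rangle=I_\Psi(0)\big(\chi(u)+O(B^6/N)\big).
$$

*Proof.* For $|\zeta|\le2\rho$, we have $\|\Psi''(\zeta)-\Psi''(0)\|\le2B\rho\le1/(2B)$. Thus $\Psi$ is $1/(2B)$-strongly convex on $\mathbb B$, and Taylor's formula gives
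$$
\operatorname{Re}\Psi(v+ix)\le\Psi(v)-\frac{|x|^2}{4B},\qquad v,x\in\mathbb B.
$$
Let $F=\chi e^{N\Psi}$. By holomorphy, the derivative of $F(v+ix)$ in $v$ is $-i$ times its derivative in $x$. Move $v$ along a segment and apply the divergence theorem on $\mathbb B$, whose surface-to-volume ratio is $d/\rho$. For $v,v'\in\mathbb B$, this yields
$$
\big|\langle F(v+ix)\rangle-\langle F(v'+ix)\rangle\big|\le2KB\exp\Big(N\max\{\Psi(v),\Psi(v')\}-\frac N{4B^7}\Big). \tag{A.3}
$$

(a) Let $v'$ have length $\tau/(2B)$ and direction opposite to the gradient at $0$. Then $\Psi(v')\le-\tau^2/(8B)$, so $I_\Psi(v')$ is negligible. Now apply (A.3) with $v=0$ and $\chi=1$.

(b) By strong convexity, the minimizer $u$ of $\Psi$ over $\mathbb B$ satisfies $|u|\le2B|\Psi'(0)|<\rho$. It is therefore a critical point. For $|v|\le\tau$,
$$
\Psi(v)-\Psi(u)\le\frac B2(3B\tau)^2\le\frac1{8B^7}.
$$
By (A.3), moving from $v$ to $u$ changes $\langle F\rangle$ by $e^{N\Psi(u)}$ times a negligible quantity.

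It remains to evaluate the averages at $u$. Put
$$
M=\Psi''(u),\qquad G(x)=e^{-NM[x,x]/2},\qquad G_1(x)=e^{N(\Psi(u+ix)-\Psi(u))},\qquad\Gamma=\int_{\mathcal U}G .
$$
On $\mathbb B$, the cubic Taylor remainder of $\Psi$ at $u$ is at most $B|x|^3/6\le M[x,x]/(4d)$. Hence
$$
|G_1-G|\le NB|x|^3\,G^{1-1/(2d)}.
$$
The integral of $G^{1-1/(2d)}$ is at most $2\Gamma$. After normalization, this function and $G$ are Gaussian densities under which $\mathbb E|x|^2\le4Bd/N\le B^2/N$. It follows that
$$
\int_{\mathbb B}|G_1-G|=O\Big(\frac{B^4}{\sqrt N}\Big)\Gamma,\qquad\int_{\mathbb B}|x|\,|G_1-G|=O\Big(\frac{B^5}N\Big)\Gamma,\qquad\int_{\mathbb B}G\ge\frac\Gamma2 .
$$
In particular, $\int_{\mathbb B}G_1\ge\Gamma/4$. Since $G\ge1/2$ when $|x|\le(NB)^{-1/2}$, we get $\langle G_1\rangle\ge(NB)^{-d/2}/8$. The error made in moving from $v$ to $u$ is thus negligible relative to $I_\Psi(u)$. This proves the claims on $I_\Psi(v)$.

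Finally, the odd function $\chi'(u)[x]\,G(x)$ integrates to zero over $\mathbb B$. Therefore
$$
\Big|\int_{\mathbb B}\big(\chi(u+ix)-\chi(u)\big)G_1\Big|\le B\int_{\mathbb B}|x|\,|G_1-G|+B\int_{\mathbb B}|x|^2G=O\Big(\frac{B^6}N\Big)\Gamma,
$$
which gives the last claim. ∎

We now describe the construction, for a fixed admissible triple. Add to $\mathcal Z$ a symbol $*$, which stands for an accepted observation, and let $\Pi=P+\delta_*$. For $z\in\mathcal Z^n$ and $S\subset\{1,\dots,n\}$, let $z^S$ be obtained by replacing the coordinates in $S$ with $*$. For every $F\ge0$,
$$
\sum_S\int F(z^S)\,dP^{\otimes n}(z)=\int F\,d\Pi^{\otimes n}.
$$
For complex $\zeta$ and $z\in\mathcal Z$, define
$$
D_\zeta(z)=e^{-\lambda\cdot\zeta}\sum_kw_k(z)e^{\zeta_k},\qquad\varphi_\zeta(*)=se^{(\alpha-\lambda)\cdot\zeta},\qquad\varphi_\zeta(z)=D_\zeta(z)-\varphi_\zeta(*).
$$

The density $\mu$ is the average of $\prod_j\omega_{k_j}(z_j)/\Omega_{k_j}$ over the sequences $(k_j)$ in which each $k$ appears $n_k$ times. Extracting a Fourier coefficient, we obtain
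$$
\mu(z)=c_n\int_{[-\pi,\pi]^d}\prod_{j=1}^nD_{ix}(z_j)\,dx,\qquad\frac1{(2\pi)^dc_n}=n!\prod_k\frac{\lambda_k^{n_k}}{n_k!}. \tag{A.4}
$$
The last quantity is the largest probability of a multinomial distribution, so $(2\pi)^dc_n\le(n+1)^K$.

Note that $\mathbb B\subset[-\pi,\pi]^d$. For $y\in(\mathcal Z\cup\{*\})^n$, set
$$
q(y)=c_n\int_{\mathbb B}\prod_{j=1}^n\varphi_{ix}(y_j)\,dx,\qquad\ell_\zeta=\log\frac{\varphi_\zeta}{\varphi_0},\qquad\Psi_y(\zeta)=\frac1N\sum_{j=1}^n\ell_\zeta(y_j).
$$
The $P$-null set on which $D<\gamma$ is discarded throughout.

**Lemma 3.** *There is a set $\mathcal G$ on which $q>0$, such that*
$$
\Delta(z)=\Big|\mu(z)-\sum_Sq(z^S)\Big|+\sum_S|q(z^S)|\,\mathbb I\{z^S\notin\mathcal G\}
$$
*has a negligible integral with respect to $P^{\otimes n}$. For every $y\in\mathcal G$, the number of symbols $*$ in $y$ is within $\gamma n/B$ of $sn$, and $|\Psi_y'(0)|\le\tau/2$. Moreover, $\Psi_y(v+\cdot)-\Psi_y(v)$ is standard for all real $v$ with $|v|\le B^{-2}$.*

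*Proof.* **Step 1: derivatives.** Let $e^1,\dots,e^d$ be an orthonormal basis of $\mathcal U$. Set $V(*)=0$ and, on $\mathcal Z$,
$$
V=\sum_{l=1}^d\Big[\sum_kr_k(e^l_k-r\cdot e^l)^2+p\big((r-\alpha)\cdot e^l\big)^2\Big].
$$
Then $V\le2K$, and (A.2) gives $\int V\,d\bar P\le2Kh$.

The function $\ell_\zeta(*)$ is linear in $\zeta$. On $\mathcal Z$, we have $\ell_\zeta=(r-\lambda)\cdot\zeta+\log(1+X)$, where
$$
X=\frac{\sum_kr_k(e^{\zeta_k-r\cdot\zeta}-1)-p\,(e^{(\alpha-r)\cdot\zeta}-1)}{1-p}.
$$
Let $|\zeta|\le c\eta$, with $c$ a small universal constant. Then $|X|\le1/2$ and
$$
X=\frac p{1-p}(r-\alpha)\cdot\zeta+O\Big(\frac{V|\zeta|^2}\eta\Big),\qquad|X|^2=O\Big(\frac{V|\zeta|^2}{\eta^2}\Big).
$$
So $\ell_\zeta$ differs from a linear function by $O(V|\zeta|^2/\eta^2)$. Cauchy's estimates give a constant $C_\eta=O(\eta^{-3})$ such that
$$
\|\ell_\zeta''\|\le C_\eta V,\qquad\|\ell_\zeta'''\|\le C_\eta V\qquad\text{for }|\zeta|\le2/B. \tag{A.5}
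$$
The same computation, with $p$ replaced by $0$ in $X$, shows that $\log(D_\zeta/D)$ also satisfies (A.5).

Let $Q=\varphi_0\Pi$. This is a probability measure, equal to $(1-p)\bar P$ on $\mathcal Z$ and with $Q\{*\}=s$. Differentiating at $0$ gives
$$
(1-p)\,\ell_0''[u,u]=\sum_kr_k(u_k-r\cdot u)^2-\frac p{1-p}\big((r-\alpha)\cdot u\big)^2.
$$
Hence, by (A.2),
$$
\int\ell_0''[u,u]\,dQ=H(u)-J(u)\ge\frac{\eta h}{32}|u|^2.
$$

**Step 2: regular configurations.** Call $y$ *regular* if

- $\sum_jV(y_j)\le4KN$;
- $\Psi_y''(0)[u,u]\ge2|u|^2/B$ for all $u$;
- the number of symbols $*$ in $y$ is within $\gamma n/B$ of $sn$.

Under $Q^{\otimes n}$, apply (A.1) with $t=1/B$ to the variables $V(y_j)$, to the entries of $\ell_0''(y_j)$, and to $(h/\gamma)\mathbb I\{y_j=*\}$. By Step 1, the probability that $y$ is not regular is at most
$$
2(K^2+2)e^{-N/(4B^3)}\le e^{-N/B^4}.
$$
If $y$ is regular, (A.5) bounds the second and third derivatives of $\Psi_y$ by $4KC_\eta\le B$ on $\{|\zeta|\le2/B\}$. Thus $\Psi_y(v+\cdot)-\Psi_y(v)$ is standard for real $|v|\le B^{-2}$.

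Let $\mathcal G$ be the set of regular $y$ with $|\Psi_y'(0)|\le\tau/2$. We have
$$
q(y)=c_n\operatorname{vol}(\mathbb B)\,I_{\Psi_y}(0)\prod_j\varphi_0(y_j),\qquad c_n\operatorname{vol}(\mathbb B)\le(n+1)^K.
$$
By Lemma 2(b), $q>0$ on $\mathcal G$. By Lemma 2(a), the integral of $|q|$ over the regular $y$ outside $\mathcal G$ is negligible.

**Step 3: irregular configurations.** The linear part of $\ell_{ix}$ is purely imaginary. Hence $|\varphi_{ix}|\le\varphi_0e^{C_\eta\rho^2V}$ for $x\in\mathbb B$. Since $2C_\eta\rho^2V\le1$,
$$
\Big(\int e^{2C_\eta\rho^2V}dQ\Big)^n\le(1+8KC_\eta\rho^2h)^n\le e^{N/B^5}.
$$
By Cauchy–Schwarz, the integral of $|q|$ over the irregular $y$ is at most
$$
(n+1)^K\exp\Big(\frac N{2B^5}-\frac N{2B^4}\Big),
$$
which is negligible.

**Step 4: the rest of the torus.** Expanding the product gives
$$
\sum_Sq(z^S)=c_n\int_{\mathbb B}\prod_jD_{ix}(z_j)\,dx.
$$
By (A.4), the first term of $\Delta$ therefore has integral at most $(n+1)^K\sup_x(P|D_{ix}|)^n$, where $x$ ranges over $[-\pi,\pi]^d\setminus\mathbb B$.

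Apply $\cos$ and $\sin$ coordinatewise. The quantity $1-|\sum_kr_ke^{ix_k}|^2$ is the sum of the variances of $\cos x$ and $\sin x$ under $r$, so
$$
P|D_{ix}|=\int\Big|\sum_kr_ke^{ix_k}\Big|\,d\bar P\le1-\frac{H(\cos x)+H(\sin x)}2.
$$
If all $|x_k|\le\pi/2$, then (2.3) and (A.2) give
$$
H(\cos x)+H(\sin x)\ge\frac4{\pi^2}H(x)\ge\frac{h\rho^2}{\pi^2}.
$$
Otherwise $\operatorname{osc}(\cos x)\ge1$, because $x_K=0$, and so $H(\cos x)\ge h$. In both cases $(P|D_{ix}|)^n\le e^{-N\rho^2/20}$, which is negligible. ∎

### A.3. Proof of Proposition 2

We first locate Vardi's solution. The convex objective below comes from [8]. Its localization in the norm of the Hessian follows [1] and [14], and we include the short argument in the form we need. To cover the pilot sample of Appendix A.4, we allow sample sizes other than the $n_k$.

**Lemma 4.** *Let the $\widehat P_k$ be the empirical distributions of independent samples from the $P_k$, of sizes $n_k'\ge\eta n_k/8$. Set*
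$$
\widehat P=\sum_k\lambda_k\widehat P_k,\qquad\widehat\Psi(\zeta)=\frac1h\int\log\frac{D_\zeta}D\,d\widehat P,
$$
*and use the triple of Lemma 1. Outside an event of negligible probability, the following hold.*

*(a) The function $\widehat\Psi$ is standard and $|\widehat\Psi'(0)|_0\le\tau$. Its critical point $\hat u$ satisfies $|\hat u|_0\le\delta$ and $\|\widehat\Psi''(\hat u)-\mathrm{Id}\|\le1/2$.*

*(b) System (2.1) has a unique solution. It is given by $\widehat w_k=\hat c\,e^{\hat u_k}w_k$, with $\hat c=1+O(\delta)$.*

*Proof.* Let $F_1,\dots,F_K$ satisfy $|F_k|\le\sqrt B$ and $\sum_k\lambda_kP_kF_k^2\le\sqrt B\,h$. Apply (A.1) to the values of $(n_k/n_k')F_k$ at the observations of the $k$-th sample, for all $k$ together. Outside an event of negligible probability, we get
$$
\Big|\sum_k\lambda_k(\widehat P_k-P_k)F_k\Big|\le B^{-10}h. \tag{A.6}
$$
Let $e,e'$ range over an orthonormal basis. We use (A.6) for four choices of $F_k$.

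- For $F_k=r\cdot e-e_k$, we have $\sum_k\lambda_kP_kF_k=0$ and $\sum_k\lambda_kP_kF_k^2=H(e)=h$. This gives $|\widehat\Psi'(0)|_0\le KB^{-10}$.
- For $F_k=\sum_lr_l(e_l-r\cdot e)(e_l'-r\cdot e')$, which is bounded by $V$, we get $\|\widehat\Psi''(0)-\mathrm{Id}\|\le KB^{-10}$.
- For $F_k=V$, we get $\widehat PV\le4Kh$. With (A.5) and the previous point, this shows that $\widehat\Psi$ is standard.
- For $F_k=(h/\gamma)p_0$, we get $\int D^{-1}d\widehat P=1+O(B^{-10})$.

Claim (a) now follows from Lemma 2(b) and the bound on the third derivative.

Any candidate solution of (2.1) can be written $\widehat w_k=\hat c\,e^{u_k}w_k$, with $\hat c>0$ and $u\in\mathcal U$. The first $K$ equations say that $u$ is a critical point of $\widehat\Psi$. This function is convex on $\mathcal U$ and its Hessian at $\hat u$ is positive definite, so $u=\hat u$. The last equation gives
$$
\hat c=\int\Big(\sum_kw_ke^{\hat u_k}\Big)^{-1}d\widehat P=1+O(\delta).\qquad∎
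$$

*Proof of Proposition 2.* Apply Lemma 3 to the triple of Lemma 1, and set
$$
\nu_S(z)=\frac{q(z^S)\,\mathbb I\{z^S\in\mathcal G\}}{1+1/n}.
$$
This function is nonnegative and does not depend on the coordinates in $S$. It vanishes unless $|S|\le s_0n+\gamma n/B\le\gamma n$. Since $\sum_S\nu_S\le(\mu+\Delta)/(1+1/n)$ and $\int\Delta\,dP^{\otimes n}\le1/n$, property (i) holds.

Let $E$ be the event on which $\mu>0$, $\Delta\le\mu/n$, and the conclusions of Lemma 4 hold for the full sample. We have $\mathbb P\{\Delta>\mu/n\}\le n\int\Delta\,dP^{\otimes n}$, so $\mathbb P(E^c)$ is negligible. On $E$, we have $\sum_S\nu_S\le\mu$.

Let $z$ be the observed pooled sample, and define
$$
\chi_j(\zeta)=\frac{e^{\alpha^0\cdot\zeta}}{\sum_kr_k(z_j)e^{\zeta_k}}.
$$
This function and its first two derivatives are $O(1)$ on $\{|\zeta|<1/B\}$. Expanding the product over the indices other than $j$, we find
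$$
\sum_{S\ni j}q(z^S)=p_0(z_j)\,c_n\int_{\mathbb B}\chi_j(ix)\prod_{l=1}^nD_{ix}(z_l)\,dx.
$$
Now $\prod_lD_\zeta(z_l)=e^{N\widehat\Psi(\zeta)}\prod_lD(z_l)$. On $E$, Lemma 2(b) therefore gives
$$
\sum_{S\ni j}q(z^S)=p_0(z_j)\big(\chi_j(\hat u)+O(B^6/N)\big)\sum_Sq(z^S).
$$
By Lemma 4, $\chi_j(\hat u)=1+O(\delta)$ and $p_0(z_j)\chi_j(\hat u)=T\pi_j$, where
$$
T=ns_0\,\hat c\,e^{\alpha^0\cdot\hat u}\ge\Big(1-\frac\eta3\Big)\gamma n\ge\frac{\lceil\gamma n\rceil}{1+\eta}.
$$
Using $\Delta\le\mu/n$ and $N\le n$, we obtain
$$
\sum_{S\ni j}\frac{\nu_S}\mu=T\pi_j\big(1+O(B^6/N)\big)+O(1/n).
$$
Divide by $T\ge N/2$ and sum the errors over $j$. The total is $O(B^6/N)$, which proves (ii). ∎

### A.4. Proof of Theorem 2

**Step 1: splitting.** Set aside $\lceil\eta n_k/8\rceil$ observations of the $k$-th sample as a pilot. Since $n_k\ge N\ge8/\eta$, at least $(1-\eta/4)n_k$ observations remain.

The quantities $nD$, $n\mathcal E$ and $nH=\min_gn\mathcal E$ are nondecreasing and homogeneous of degree one in $(n_1,\dots,n_K)$. The remaining data thus satisfy Assumptions 1 and 2, with $\gamma n$ and $hn$ multiplied by $1-\eta/4$. From now on, all notation refers to the remaining data, except that $\widehat P$ is built from the pilot as in Lemma 4. It suffices to select at least $(1-\eta/2)\gamma n$ observations.

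**Step 2: an admissible triple.** Solve (2.1) on the pilot. Set $\hat r=\widehat w/\widehat D$ and $\hat\vartheta=s_0/(\widehat D-s_0)$, and compute
$$
\alpha=\frac{\int\hat\vartheta\,\hat r\,d\widehat P}{\int\hat\vartheta\,d\widehat P},\qquad|u|^2=\frac2h\int\sum_k\hat r_k(u_k-\hat r\cdot u)^2\,d\widehat P=2\widehat\Psi''(\hat u)[u,u].
$$
Whenever an object used by the rule is ill-defined, the rule makes an arbitrary selection. For the analysis only, let $s=s_0/(\hat c\,e^{\alpha\cdot\hat u})$. We claim that $(s,\alpha,|\cdot|)$ is admissible outside an event of negligible probability.

Lemma 4 gives $s=s_0(1+O(\delta))$ and $|u|_0^2\le|u|^2\le3|u|_0^2$. Only the bound on $J$ remains to be checked. Let $e$ belong to an orthonormal basis for $|\cdot|_0$, let $\sigma=\alpha^0\cdot e$, and set
$$
F=\vartheta\,(r\cdot e-\sigma),\qquad F^+=\vartheta\sum_kr_k|e_k-\sigma|.
$$
We have $\bar PF=0$, $|F|\le F^+\le\vartheta\le4/\eta$, and $\bar P\vartheta\le4\gamma/\eta$. Furthermore,
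$$
\int\vartheta\sum_kr_k(e_k-\sigma)^2\,d\bar P\le\frac4\eta H(e)+J_0(e)\le\frac{5h}\eta .
$$
Cauchy–Schwarz gives $\bar P[(F^+)^2]\le20h/\eta^2$ and $\bar PF^+\le\sqrt{20\gamma h}/\eta$. By (A.6) and $h\le\gamma$, we may thus assume that
$$
|\widehat PF|\le\delta h,\qquad\widehat PF^+=O(\sqrt{\gamma h}/\eta).
$$

Lemma 4 also gives $\hat\vartheta\hat r_k=\vartheta r_k(1+O(\delta/\eta))$, and the last equation of (2.1) gives $\widehat P\hat\vartheta\ge s_0$. Consequently,
$$
|(\alpha-\alpha^0)\cdot e|\le\frac{|\widehat PF|+O(\delta/\eta)\,\widehat PF^+}{s_0}=O\Big(\frac\delta{\eta^2}\sqrt{\frac h\gamma}\Big).
$$
Recall that $\alpha^0$ is the $\vartheta$-weighted mean of $r$, and note that $p/(1-p)=\vartheta\,(1+O(\delta/\eta))$. With Lemma 1, this yields
$$
\begin{aligned}
J(u)&\le\big(1+O(\delta/\eta)\big)\Big[J_0(u)+\big((\alpha-\alpha^0)\cdot u\big)^2\bar P\vartheta\Big]\\
&\le\big(1+O(\delta/\eta)\big)\Big[1-\frac\eta4+O\Big(\frac{K\delta^2}{\eta^5}\Big)\Big]H(u)\le\Big(1-\frac\eta8\Big)H(u).
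\end{aligned}
$$
The claim follows. We condition on such a pilot, and we let $\varphi,q,\Psi_y,\mathcal G,\Delta$ be the objects of Lemma 3 for this triple.

**Step 3: the selection rule.** Define $\varphi^\sharp,q^\sharp,\Psi_y^\sharp$ in the same way as $\varphi,q,\Psi_y$, with $(\widehat w,s_0)$ in place of $(w,s)$. These objects can be computed from the pilot. Let $\mathcal G^\sharp$ be the set of $y$ such that

- $y$ contains at least $(1-\eta/2)\gamma n$ symbols $*$;
- $\Psi_y^\sharp$ is standard, and its gradient at $0$ has norm at most $\tau$.

Given the randomly ordered sample $z$, the rule draws $S$ with probability proportional to $q^\sharp(z^S)\,\mathbb I\{z^S\in\mathcal G^\sharp\}$. These weights are nonnegative by Lemma 2(b). If they all vanish, the rule takes $S=\{1,\dots,n\}$. It returns the first $m$ observations indexed by $S$.

To analyze the rule, observe that the choice of $s$ gives
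$$
\varphi^\sharp_\zeta=\hat c\,e^{\lambda\cdot\hat u}\,\varphi_{\hat u+\zeta},\qquad\Psi_y^\sharp=\Psi_y(\hat u+\cdot)-\Psi_y(\hat u).
$$
Since $|\hat u|\le2\delta\le\tau/(2B)$, Lemma 3 shows that $\mathcal G\subset\mathcal G^\sharp$. For $y\in\mathcal G^\sharp$, apply Lemma 2(b) to $\Psi_y^\sharp$ with $v=-\hat u$. It shows that $q(y)>0$, and that $q^\sharp(y)/(b_nq(y))-1$ is negligible, uniformly in $y$, where $b_n=(\hat c\,e^{\lambda\cdot\hat u})^n$. Set
$$
\nu_S^\sharp(z)=b_n^{-1}q^\sharp(z^S)\,\mathbb I\{z^S\in\mathcal G^\sharp\}.
$$
By Lemma 3, the quantity $\epsilon_n=\int|\mu-\sum_S\nu_S^\sharp|\,dP^{\otimes n}$ is negligible.

The law of $(S,z)$ and the measure $\nu_S^\sharp(z)\,dP^{\otimes n}(z)$ have the same conditional distribution of $S$ given $z$. Their $L_1$ distance is therefore $\epsilon_n$. Since $\nu_S^\sharp$ does not depend on the coordinates in $S$, the image of the second measure under the output map is a multiple of $P^{\otimes m}$. The multiplier is within $\epsilon_n$ of $1$. The law of the output is thus within $\epsilon_n$ of $P^{\otimes m}$ in total variation. Adding the negligible probability of a bad pilot completes the proof. ∎

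### A.5. Proof of Proposition 3

Since $P$ is nonatomic, $\gamma^*(P)$ is the best constant in (2.2). Some bounded function therefore violates (2.2) with the constant $\gamma'$. An affine transformation brings its values into $[0,1]$, which provides $f$. We have $I\ge\gamma^*(P)v>0$.

Under the test distribution $P^a$, the $k$-th source has density
$$
\frac{1+a(f-Pf)}{1+a(P_kf-Pf)}=1+a(f-P_kf)+O(a^2)
$$
with respect to $P_k$, uniformly as $a\to0$. The biased samples thus form a locally asymptotically normal experiment at $a=0$, with Fisher information $I$ per observation. Since $P^af=Pf+av$, the local asymptotic minimax theorem [16, Theorem 3.11.5] applies with limiting variance $v^2/I$. It bounds the left-hand side in (i) from below by $\mathbb E\min\{b,X^2\}$ for every $b$, where $X\sim\mathcal N(0,v^2/I)$. Letting $b\to\infty$ proves (i).

By the same expansion, the Hellinger affinity between the laws of the data under $a=0$ and $a=1/\sqrt n$ tends to $e^{-I/8}$. The affinity between the two target product measures tends to $e^{-\gamma'v/8}$, which is strictly smaller. A randomized map cannot decrease the affinity, and the affinity is uniformly continuous for the total variation distance. This proves (ii). ∎
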